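# Batchable Expanders for Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse graph Transformers such as Spexphormer add an expander to the input graph, and train in batches by sampling $k$ neighbors per node in each of $L$ layers. One target node can then require about $k^L$ input nodes. We ask how much of this growth is forced by expansion. On the Hamiltonian-cycle expanders in use, no choice of small batches or correlated samples brings the growth per layer below $k-1-o(1)$. On suitable near-Ramanujan expanders of degree $\Delta$, however, it disappears for all $k\le\sqrt\Delta$. We give a sampler whose batches have size independent of both depth and graph size, in which every loaded node is a target, and whose neighbor samples have exactly the first two moments of uniform reservoir sampling. More generally, when attention scores are at most $\alpha/\Delta$, the best worst-case growth per layer on near-Ramanujan graphs is $\max\{1,\min\{k,\alpha^2k^2/\Delta\}\}$, up to a factor $O(\log^2\Delta)$.

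## 1 Introduction

Expander graphs let a Transformer move information across a large graph with only linearly many attention edges (Shirzad et al., 2023). They also make it hard to batch. To compute the output at a set of target nodes, we need the previous layer at their neighbors, and on an expander this set multiplies in size with every layer.

Spexphormer (Shirzad et al., 2024) reduces the problem by sampling. A narrow network estimates attention scores, and each node of a wide network then attends to $k$ neighbors drawn according to those scores. A batch of targets $B$ needs at most $|B|(k+1)^L$ input nodes. This is much smaller than the full neighborhood, but it is still exponential in the depth.

Unlike the input graph, the expander is ours to choose. Spexphormer uses a union of random Hamiltonian cycles and checks its spectral gap. Is the remaining exponential cost the price of that gap, or only of that particular expander? To our knowledge, this question has not been studied.

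**Our approach.** We choose the expander and the sampler together. We look for an expander that contains many small dense subgraphs, placed so symmetrically that each node sees its neighbors in a random one as a fair sample. Ramanujan complexes provide such graphs. For example, we obtain arbitrarily large $31$-regular bipartite graphs, with nontrivial eigenvalues at most $15$ in absolute value, on which six-neighbor sampling runs in self-contained batches of $62$ nodes at every depth. On a large Hamiltonian-cycle expander of degree $30$, four such layers need nearly $625$ input nodes per target, or more, under any sampler with small batches.

Our contributions are the following. 1) We construct samplers with no neighborhood growth for $k\le\sqrt\Delta$, and growth $O(k^2/\Delta)$ per layer beyond that, which satisfy the same error bound as uniform reservoir sampling. 2) We prove lower bounds showing that these rates are nearly optimal, and that Hamiltonian-cycle expanders admit no comparable improvement. 3) We determine how the optimal rate changes as attention scores become sharper.

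## 2 Related Work

**Expanders in graph learning.** Exphormer (Shirzad et al., 2023) uses random expanders, and Deac et al. (2022) use Cayley graphs. Both choose the graph for its ability to propagate information. Shirzad et al. (2024) point out the conflict with batching and measure neighborhood growth empirically.

**Sampling and batching.** GraphSAGE (Hamilton et al., 2017) samples neighbors independently. Closest to our goal is LABOR (Balın and Çatalyürek, 2023), which correlates the samples of different nodes to increase their overlap while matching the variance of neighbor sampling. Balın et al. (2023) show that work per target does not increase with batch size. Cluster-GCN (Chiang et al., 2019) avoids growth by dropping the edges that leave a batch of clusters. These methods take the graph as given. Our Theorem A.7 shows that on Spexphormer's expander, overlap cannot remove the exponential growth of small fixed-degree batches.

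**Dense subgraphs of expanders.** Tanner (1984) and Kahale (1995) bound the expansion and density of small sets using eigenvalues. Kamber and Kaufman (2022) use group orbits to find a $(q+1)$-regular subgraph with $O(\sqrt n)$ nodes in a $(q^2+1)$-regular Ramanujan graph. We also use orbits, but we need subgraphs of constant size that cover all pairs of adjacent edges equally often. Our graphs are parts of the complexes of Lubotzky et al. (2005). These graphs and their local structure are known; see, for example, Hsieh et al. (2024). The view of such complexes as local samplers goes back to Dinur and Kaufman (2017). The batch samplers and the resulting growth law are our contribution.

## 3 Preliminaries and Notation

**Expanders.** Let $H$ be a connected $\Delta$-regular graph on $n$ nodes, and let $\mathcal N(i)$ be the neighbors of node $i$. We write $\lambda$ for an upper bound on the absolute values of the adjacency eigenvalues other than $\pm\Delta$. We call $H$ *near-Ramanujan* if we can take $\lambda\le\sqrt\Delta\log_2(\Delta+1)$. We study attention along $H$, and return to the input graph's edges in Section 4.

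**Batches.** Fix $2\le k\le\Delta$. A *$k$-batch of depth $L$* consists of nonempty finite node sets $V_0\subseteq V_1\subseteq\dots\subseteq V_L$, together with a $k$-element set
$$S_\ell(i)\subseteq\mathcal N(i)\cap V_{\ell+1}\qquad\text{for each }\ell<L\text{ and }i\in V_\ell .$$
The targets are $V_0$, and $\ell$ counts layers backward from the output. This is the structure returned by Algorithm 2 of Shirzad et al. (2024).

The *size* of the batch is $|V_L|$, and its *overhead* is $|V_L|/|V_0|$. It is *closed* if $V_L=V_0$. A *sampler* is a distribution over batches.

**Faithful samplers.** A small overhead is useful only if the sampled neighbors are representative. Fix a word in $\{\text{stay},\text{move}\}^\ell$. Draw a batch and a uniform target $i_0\in V_0$. At step $t$, follow the word: either set $i_{t+1}=i_t$, or draw $i_{t+1}$ uniformly from $S_t(i_t)$. The sampler is *faithful* if, for every $\ell<L$ and every word:

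1. the node $i_\ell$ is uniform over $H$;
2. given $i_\ell$, each pair of distinct neighbors of $i_\ell$ lies in $S_\ell(i_\ell)$ with probability $\frac{k(k-1)}{\Delta(\Delta-1)}$.

Each single neighbor then has probability $k/\Delta$. These are the probabilities for a uniform $k$-subset, so Spexphormer's sampler with uniform scores is faithful.

## 4 Method

Our method has two parts. We design one efficient batch, the *template*, in a highly symmetric infinite graph. We then place a random copy of it in a finite quotient of that graph, which serves as the expander.

**Closed Batches.** The simplest case uses a two-dimensional Ramanujan complex over $\mathbb F_q$ whose vertices have three types. Vertices of types $0$ and $1$ are our nodes, and the edges between them form an expander of degree $\Delta=q^2+q+1$. Vertices of type $2$ index the batches.

> **Algorithm 1: Closed Batching**
>
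> 1. Draw a uniformly random vertex $w$ of type $2$.
> 2. Let $V$ be the $2\Delta$ nodes adjacent to $w$.
> 3. In every layer, let each node of $V$ attend to its $q+1$ neighbors in $V$.
> 4. Use all of $V$ as targets.

The neighbors of each node form a projective plane, and those in the batch form a uniformly random line. Every two points lie on exactly one line, which gives faithfulness.

**Larger Samples.** When $k$ is much larger than $\lambda$, small closed batches cannot exist. For $k>\sqrt\Delta$ we use a template in which each newly reached node is shared by about $\Delta/k$ nodes of the preceding layer. This reduces the growth per layer from about $k$ to about $k^2/\Delta$.

**Using Attention Scores.** Call scores *$\alpha$-flat* if $0\le a_{ij}\le\alpha/\Delta$ and $\sum_{j\in\mathcal N(i)}a_{ij}=1$. We draw a faithful pool of $\lceil\alpha k\rceil$ neighbors, then thin it so that $j$ survives with probability exactly $ka_{ij}$.

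**Input Graph Edges.** The expander can be aligned with a clustering of the input graph, so that every closed batch is a union of whole clusters (Corollary A.6). All input edges within clusters are then available without loading more nodes.

### 4.1 Theoretical Underpinnings

We first show that every faithful sampler approximates a Lipschitz network of fixed depth with error $O(1/\sqrt k)$ (Proposition A.1). Our main result constructs the samplers above (Theorem A.2). Table 1 compares their overhead with the lower bounds. The batch size in Algorithm 1 is also optimal within a factor of $18$, given its degrees and eigenvalue bound (Proposition A.8).

**Table 1:** Input nodes per target. Lower bounds apply to batches containing at most a sufficiently small constant fraction of the graph.

| Expander | Sampler | Overhead |
|---|---|---|
| Hamiltonian cycles | Spexphormer | $\le(k+1)^L$ |
| Hamiltonian cycles | any | $\ge(k-1-\varepsilon)^L$ |
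| Any | any | $\ge\max\{1,k^2/(4\lambda^2)\}^L$ |
| Theorem A.2, $k\le\sqrt\Delta$ | faithful | $1$ |
| Theorem A.2, $q=2$, $k>\sqrt\Delta$ | faithful | $\le2(8k^2/\Delta)^L$ |

We then consider $\alpha$-flat scores with $\alpha k\le\Delta$. On our graphs with $q=2$, thinning gives growth at most $\max\{1,18\alpha^2k^2/\Delta\}$ per layer (Proposition A.9), while independent sampling always gives at most $k+1$. Conversely, every near-Ramanujan graph has $\alpha$-flat scores that force the better of these two rates, up to a factor $O(\log^2\Delta)$ (Theorem A.10). For the degrees $\Delta=2^r-1$ with $r\ge3$ odd, the optimal worst-case growth per layer is therefore
$$\max\Big\{1,\ \min\Big\{k,\ \frac{\alpha^2k^2}{\Delta}\Big\}\Big\}$$
up to that factor.

## 5 Conclusion & Limitations

Near-optimal expansion is compatible with batches that do not grow with depth. The exponential cost of sampling a few expander edges comes from the choice of a random expander, or from sharp attention scores.

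Our results are theoretical, and we have not trained models with these samplers. The graphs are bipartite and have restricted degrees and sizes, so dummy nodes may be needed. Beyond the projective-plane case, batch sizes are independent of $n$ but can be very large. Faithfulness concerns only two moments: samples at different nodes and layers are correlated, and a forward pass on a closed batch sees only that batch. For score-based thinning, the degree is $k$ in expectation and our error bound covers one layer. Finally, we do not remove growth caused by input edges between clusters.

## A Theory

### A.1 On the Accuracy of Faithful Samplers

Consider a network with layers
$$h_i^{t+1}=\Phi_t\Big(h_i^t,\ \frac1\Delta\sum_{j\in\mathcal N(i)}\psi_t(h_i^t,h_j^t)\Big),$$
where $\|\psi_t\|\le\beta$ and both maps are $\beta$-Lipschitz in each argument. This includes softmax attention with bounded embeddings and weights. For logits $s_{ij}$ and values $v_j$, take $\psi_t=(e^{s_{ij}}v_j,e^{s_{ij}})$, and let $\Phi_t$ divide by the last coordinate, which is bounded away from zero.

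The sampled network starts from $\hat h^0=h^0$. It computes $\hat h_i^{t+1}$ for $i\in V_{L-t-1}$ by averaging over $S_{L-t-1}(i)$ instead of $\mathcal N(i)$.

**Proposition A.1.** *For every faithful sampler and a uniformly drawn target $i_0$,*
$$\big(\mathbb E\|\hat h_{i_0}^L-h_{i_0}^L\|^2\big)^{1/2}\le\frac{\beta^2}{\sqrt k}\sum_{t=0}^{L-1}(\beta+2\beta^2)^t .$$

*Proof.* Let $\delta_t$ be the largest root-mean-square error of $\hat h^t$ at $i_{L-t}$, over all words of length $L-t$. Then $\delta_0=0$.

Put $\ell=L-t-1$, fix a word of length $\ell$, and condition on $i_\ell=i$. Write $S=S_\ell(i)$ and $u_j=\psi_t(h_i^t,h_j^t)$, and let $\bar u$ be the mean of the $u_j$ over $\mathcal N(i)$. These vectors do not depend on the batch. Expanding the square and using the inclusion probabilities gives
$$\mathbb E\Big\|\frac1k\sum_{j\in S}u_j-\bar u\Big\|^2=\frac{\Delta-k}{k(\Delta-1)}\cdot\frac1\Delta\sum_j\|u_j-\bar u\|^2\le\frac{\beta^2}k .$$
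By the Lipschitz assumptions,
$$\|\hat h_i^{t+1}-h_i^{t+1}\|\le(\beta+\beta^2)\|\hat h_i^t-h_i^t\|+\frac{\beta^2}k\sum_{j\in S}\|\hat h_j^t-h_j^t\|+\beta\Big\|\frac1k\sum_{j\in S}u_j-\bar u\Big\| .$$
The first term corresponds to extending the word by "stay", and the second to extending it by "move". Minkowski's and Jensen's inequalities give $\delta_{t+1}\le(\beta+2\beta^2)\delta_t+\beta^2/\sqrt k$. ∎

### A.2 Construction of the Samplers

For a prime power $q$, write $[m]=(q^m-1)/(q-1)$, and let $\binom rs_q$ count the $s$-dimensional subspaces of $\mathbb F_q^r$.

**Theorem A.2.** *Let $q$ be a power of a prime $p$, let $r=2s-1\ge3$, and let $\Delta=[r]$. There are connected bipartite $\Delta$-regular graphs $H_0,H_1,\dots$, each covering the previous one, such that $H_j$ has $n_0p^j$ nodes and*
$$\lambda\le r\,q^{(r-1)/2}<r\sqrt\Delta .$$
*They have the following properties.*

*(a) For every $2\le k\le[s]$ and every $L$, each $H_j$ has a faithful sampler whose batches are closed and have size $2\binom rs_q$. This range includes all $2\le k\le\sqrt\Delta$. For $r=3$, the size is $2\Delta$.*

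*(b) For every $[s]<k\le\Delta$, every $L$, and all sufficiently large $j$, the graph $H_j$ has a faithful sampler with batch size independent of $j$ and overhead at most $2(2q^2k^2/\Delta)^L$. If $k$ is a power of $q$, the overhead is at most $2(2k^2/\Delta)^L$.*

Since $r\le\log_2(\Delta+1)$, these graphs are near-Ramanujan. To prove the theorem, we describe the infinite graph, its quotients, and the placement of templates.

Let $F=\mathbb F_q((z))$ and $\mathcal O=\mathbb F_q[[z]]$. A *lattice* is a set $x=g\mathcal O^r$ with $g\in\mathrm{GL}_r(F)$. Its *volume* is minus the $z$-adic valuation of $\det g$. Let $\mathcal H$ be the graph whose vertices are the lattices of volume $0$ or $1$, with edges given by strict inclusion.

The neighbors of a volume-$0$ lattice $x$ correspond to the lines of $z^{-1}x/x\cong\mathbb F_q^r$. The neighbors of a volume-$1$ lattice $y$ correspond to the hyperplanes of $y/zy$. Thus $\mathcal H$ is $\Delta$-regular.

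**Lemma A.3.** *The graph $\mathcal H$ is connected. It has a vertex-transitive group $G$ of automorphisms in which each vertex stabilizer is transitive on pairs of distinct neighbors.*

*Proof.* Let $x\ne x'$ have volume $0$. Choose a neighbor $y$ of $x$ with $y\subseteq x+x'$. Then $y=x+(y\cap x')$, so $y\cap x'$ strictly contains $x\cap x'$. Since $y\not\subseteq x'$, some neighbor $x''$ of $y$ contains $y\cap x'$. Replacing $x$ by $x''$ lowers the finite index of $x\cap x'$ in $x'$. Repeating this reaches $x'$, which proves connectivity.

Matrices whose determinant has valuation zero act transitively on each side. Those fixing a vertex induce all of $\mathrm{GL}_r(\mathbb F_q)$ on its lines or hyperplanes, and this action is transitive on distinct pairs.

Finally, let $x^*=\{u:u^{\mathsf T}x\subseteq\mathcal O\}$. The bijection $x\mapsto\operatorname{diag}(z^{-1},1,\dots,1)\,x^*$ reverses inclusion and sends volume $v$ to $1-v$. It is therefore an automorphism exchanging the sides. Let $G$ be generated by this map and the matrices above. ∎

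The vertices of the *building* $\mathcal B$ are the lattices up to scaling. The *type* of a vertex is its volume modulo $r$. Define $(Af)(x)=\sum_y f(y)$, summing over the lattices $y\supset x$ with $[y:x]=q$. We use the following published result.

**Lemma A.4** (Lubotzky et al., 2005, Theorems 1.3(a) and 2.11). *There are discrete cocompact subgroups $\Gamma_1\supseteq\Gamma_2\supseteq\cdots$ of $\mathrm{PGL}_r(F)$, normal of $p$-power index in $\Gamma_1$ and with trivial intersection, with the following property. On each finite quotient $\Gamma_m\backslash\mathcal B$, the operator $A$ is normal, and each eigenvalue has modulus either $\Delta$ or at most $rq^{(r-1)/2}$.*

Here $\Gamma_m$ is their congruence subgroup $\Gamma(I^m)$, for a nonzero proper ideal $I$ prime to a ramified place. The index is a power of $p$ because the matrices modulo $I^m$ that are congruent to the identity modulo $I$ form a $p$-group. Their theorem assumes the global Jacquet–Langlands correspondence in characteristic $p$, which was later proved by Badulescu and Roche (2017).

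The next lemma turns any single batch in $\mathcal H$ into a faithful sampler.

**Lemma A.5.** *Fix a $k$-batch in $\mathcal H$ whose vertices lie at pairwise distance at most $R$. Let $\Lambda\le G$ have finitely many vertex orbits, and suppose each nonidentity element moves every vertex by more than $R+2$. Then $H=\Lambda\backslash\mathcal H$ has a faithful sampler all of whose batches are copies of this one.*

*Proof.* Let $T=V_L$. The projection $\pi:\mathcal H\to H$ is a covering of simple graphs, and it is injective on every set of diameter at most $R$. Let $\Omega$ be the set of restrictions to $T$ of elements of $G$. The group $\Lambda$ acts on $\Omega$ by composition.

Fix $v\in T$ and a set $X$ of representatives in $\mathcal H$ for the nodes of $H$. Since $\Lambda$ acts freely on vertices, each $\Lambda$-orbit in $\Omega$ contains exactly one map $\varphi$ with $\varphi(v)\in X$. Put $\Omega_x=\{\varphi\in\Omega:\varphi(v)=x\}$. These sets are finite because $\mathcal H$ is connected and locally finite. They have equal sizes because $G$ is vertex-transitive. Each $\Omega_x$ is invariant under the stabilizer of $x$.

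The sampler draws a uniform $\Lambda$-orbit in $\Omega$ and outputs the image of the template under $\pi\circ\varphi$. This does not depend on the representative $\varphi$.

By the preceding paragraph, for every fixed $v$ the node $\pi\varphi(v)$ is uniform. Conditioned on $\pi\varphi(v)=\pi(x)$, we may take $\varphi$ uniform in $\Omega_x$. If $v\in V_\ell$ with $\ell<L$, the law of $\varphi(S_\ell(v))$ is then invariant under the stabilizer of $x$. By Lemma A.3, all pairs of neighbors are included with the same probability, which must be $\binom k2/\binom\Delta2$.

The walk in the definition of faithfulness can be run on the template, independently of $\varphi$. Conditioning on its endpoint $v$ proves both requirements. ∎

*Proof of Theorem A.2.* **The graphs.** Let $\Lambda_m$ be the type-preserving subgroup of $\Gamma_m$, which has index at most $r$. Its elements have representatives whose determinant has valuation zero. Hence it acts on $\mathcal H$ through $G$, with finite stabilizers and finitely many orbits.

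An element of $\Gamma_m$ that preserves the type of one vertex preserves all types. It follows that $\Lambda_m\backslash\mathcal H$ is a connected component of the bipartite graph on two copies of $\Gamma_m\backslash\mathcal B$ with biadjacency matrix $A$. The eigenvalues of that bipartite graph are plus and minus the singular values of $A$. Since $A$ is normal, Lemma A.4 gives the bound on $\lambda$.

Fix $R$ and a finite set of representatives for the $\Lambda_1$-orbits. Only finitely many elements of $\Lambda_1$ move one of these representatives by at most $R+2$. For large $m$, none of these elements except the identity lies in $\Lambda_m$. By normality, $\Lambda_m$ then satisfies the hypothesis of Lemma A.5.

Start the chain at such an $m$, with $R$ the diameter of the template for (a) below. Refine it so that consecutive indices equal $p$, and let the $H_j$ be the resulting quotients. Each is covered by some $\Lambda_{m'}\backslash\mathcal H$. Eigenfunctions pull back along coverings, so each $H_j$ satisfies the eigenvalue bound.

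**Template for (a).** Fix a lattice $w$ of volume $1-s$. The lattices between $w$ and $z^{-1}w$ correspond to subspaces of $\mathbb F_q^{2s-1}$. Those of dimension $s-1$ have volume $0$, and those of dimension $s$ have volume $1$. Let $T$ consist of these $2\binom rs_q$ vertices.

Each $(s-1)$-space lies in $[s]$ of the $s$-spaces, and each $s$-space contains $[s]$ of the $(s-1)$-spaces. We can therefore set $V_0=\dots=V_L=T$ and choose any $k$ neighbors in $T$ for each vertex. The set $T$ does not depend on $k$ or $L$, so Lemma A.5 applies to every $H_j$. Also $[s]^2\ge[2s-1]=\Delta$. The case $r=3$, $k=q+1$ is Algorithm 1.

**Template for (b).** Note that $q^{r-1}>\Delta/2$. If $k>q^{r-1}$, start from one target and add $k$ arbitrary neighbors per node in each layer. The overhead is at most $(k+1)^L\le(2q^2k^2/\Delta)^L$. Otherwise put $\kappa=\lceil\log_qk\rceil$, so that $s\le\kappa\le r-1$.

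For $\mu\in\mathbb Z^r$, let $x_\mu$ be the lattice with basis $f_c=z^{-\mu_c}e_c$, for $1\le c\le r$. Its volume is $\sum_c\mu_c$. Let $K=\mathrm{GL}_r(\mathcal O)$. This group fixes the vertex $\mathcal O^r$, so its orbits on $\mathcal H$ are finite.

Suppose $\mu$ is strictly decreasing. In the basis $(f_c)$, a matrix $g\in K$ has entries $z^{\mu_c-\mu_d}g_{cd}$, which vanish modulo $z$ when $c<d$. Conversely, every invertible lower triangular matrix over $\mathbb F_q$ in this basis comes from an element of $K$. So the stabilizer of $x_\mu$ in $K$ acts on $x_\mu/zx_\mu$, and on $z^{-1}x_\mu/x_\mu$, as the full lower triangular group.

The lattice $x_{\mu+e_c}$ corresponds to the $c$-th coordinate line, whose orbit under this group has size $q^{r-c}$. The lattice $x_{\mu-e_c}$ corresponds to the $c$-th coordinate hyperplane, whose orbit has size $q^{c-1}$. We conclude:

> If $\mu$ has sum zero and both $\mu$ and $\mu+e_c$ are strictly decreasing, then the $K$-orbit of the edge $\{x_\mu,x_{\mu+e_c}\}$ is a biregular graph, with degree $q^{r-c}$ on $Kx_\mu$ and degree $q^{c-1}$ on $Kx_{\mu+e_c}$.

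Now set $\mu^0_c=L(r+1-2c)$ and
$$\mu^{\ell+1}=\begin{cases}\mu^\ell+e_{r-\kappa},&\ell\text{ even},\\ \mu^\ell-e_{\kappa+1},&\ell\text{ odd}.\end{cases}$$
The coordinate sums alternate between $0$ and $1$. Consecutive coordinates start $2L$ apart, and each step changes a gap by at most one. Hence $\mu^0,\dots,\mu^L$ are strictly decreasing.

Put $W_\ell=Kx_{\mu^\ell}$. For either parity of $\ell$, the biregular graph between $W_\ell$ and $W_{\ell+1}$ has degree $q^\kappa\ge k$ on $W_\ell$ and degree $q^{r-1-\kappa}$ on $W_{\ell+1}$. Counting its edges gives
$$|W_{\ell+1}|=\gamma|W_\ell|,\qquad\gamma=q^{2\kappa-r+1}\ge2 .$$
Take $V_\ell=W_0\cup\dots\cup W_\ell$. Every vertex of $V_\ell$ has at least $k$ neighbors in $V_{\ell+1}$, so these sets support a $k$-batch. Its overhead is at most $\sum_{\ell=0}^L\gamma^\ell\le2\gamma^L$.

Finally, $\gamma\le2q^{2\kappa}/\Delta$. We have $q^\kappa<qk$ in general, and $q^\kappa=k$ if $k$ is a power of $q$. Lemma A.5 applies for all large $j$. ∎

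**Corollary A.6.** *In the setting of Theorem A.2(a), suppose the input nodes are split into $n_0p^j$ clusters of size $p^b$. They can be identified with the nodes of $H_{j+b}$ so that there is a faithful sampler whose batches are closed unions of $2\binom rs_q$ clusters.*

*Proof.* Identify the clusters with the fibers of $H_{j+b}\to H_j$. Draw a closed batch in $H_j$ and take its full preimage, lifting the sampled edges. Lifting a walk gives a bijection between the fibers over its endpoints. So, given the batch and the projected walk, the lifted endpoint is uniform in its fiber. Both conditions of faithfulness follow from those in $H_j$. ∎

### A.3 Lower Bounds on Neighborhood Growth

Write $e(Q,V)$ for the number of adjacent ordered pairs in $Q\times V$. Every $k$-batch satisfies $e(V_\ell,V_{\ell+1})\ge k|V_\ell|$. Our first bound uses the standard first-moment argument that small sets in random graphs are sparse.

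**Theorem A.7.** *Fix an even $\Delta$, an integer $2\le k\le\Delta$, and $0<\varepsilon<1$. Let $H$ be the union of $\Delta/2$ independent uniform Hamiltonian cycles. There is $c>0$ such that, with probability $1-o(1)$ as $n\to\infty$, every $k$-batch of any depth $L$ and size at most $cn$ has overhead at least $(k-1-\varepsilon)^L$.*

*Proof.* A given set of $m\le n/2$ pairs lies on one random cycle with probability at most $2^m(n-m-1)!/(n-1)!\le(4/n)^m$. Summing over assignments of pairs to cycles, it lies in $H$ with probability at most $(2\Delta/n)^m$.

Let $\eta=\varepsilon/k$ and $c\le\min\{1/4,1/(e\Delta)\}$. For $u\le cn$, the probability that some $u$ nodes span at least $m=\lceil(1+\eta)u\rceil$ distinct edges is at most
$$\Big(\frac{en}u\Big)^u\Big(\frac{eu^2}{2m}\Big)^m\Big(\frac{2\Delta}n\Big)^m\le\Big(e(e\Delta)^{1+\eta}(u/n)^\eta\Big)^u .$$
For small enough $c$, this is at most $2^{-u}$, and for each fixed $u$ it tends to zero. Its sum over $u\le cn$ therefore tends to zero.

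Outside this event, every set of $u\le cn$ nodes spans at most $(1+\eta)u$ edges. The count $e(V_\ell,V_{\ell+1})$ is at most the number of edges inside $V_\ell$ plus the number inside $V_{\ell+1}$. Hence
$$k|V_\ell|\le(1+\eta)(|V_\ell|+|V_{\ell+1}|),$$
which gives $|V_{\ell+1}|\ge(k-1-\varepsilon)|V_\ell|$. ∎

The next bounds hold on every expander. Part (a) is the usual expander mixing argument.

**Proposition A.8.** *Let $H$ be a simple connected $\Delta$-regular graph with eigenvalue bound $\lambda$.*

*(a) If $Q\subseteq V$ and $|V|\le\lambda n/(2\Delta)$, then $e(Q,V)\le2\lambda\sqrt{|Q||V|}$. Hence every $k$-batch of size at most $\lambda n/(2\Delta)$ has overhead at least $(k/(2\lambda))^{2L}$.*

*(b) If $n\ge2\Delta^2$ and a faithful sampler has closed batches of size at most $M$, then $M>k(k-1)(\Delta-1)/\lambda^2$.*

*Proof.* (a) The eigenvalues $\pm\Delta$ each contribute at most $\Delta|Q||V|/n$ to $e(Q,V)$. The others contribute at most $\lambda\sqrt{|Q||V|}$ in total. The size assumption gives the first claim. Applying it to $V_\ell\subseteq V_{\ell+1}$ gives the second.

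(b) Let $c(j,j')$ count the common neighbors of $j$ and $j'$. Draw a batch with node set $V$, a uniform $i\in V$, and a uniform ordered pair of distinct $j,j'\in S_0(i)$.

Given the batch, let $m(j,j')\le c(j,j')$ count the targets that sample both nodes. These counts sum to $|V|k(k-1)$ over fewer than $|V|^2$ pairs. By Cauchy–Schwarz,
$$\mathbb E[c(j,j')\mid\text{batch}]\ge\frac{\sum m^2}{\sum m}>\frac{k(k-1)}M .$$
By faithfulness, $(j,i,j')$ is a uniform path of length two. Writing $A_H$ for the adjacency matrix, we get
$$\mathbb E\,c(j,j')=\frac{\operatorname{tr}A_H^4-n\Delta^2}{n\Delta(\Delta-1)}\le\frac{2\Delta^4+\lambda^2n\Delta-n\Delta^2}{n\Delta(\Delta-1)}\le\frac{\lambda^2}{\Delta-1}.$$
Comparing the two bounds proves the claim. ∎

For the parameters of Algorithm 1, namely $k=q+1$, $\Delta=q^2+q+1$ and $\lambda=3q$, part (b) gives $M>k^2/9$. Its batches have size $2\Delta<2k^2$.

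### A.4 Analysis of Sampling by Attention Scores

Throughout, assume $\alpha\ge1$ and $\alpha k\le\Delta$. Scores may differ between layers, and we suppress their layer index.

**Proposition A.9.** *Let the scores be $\alpha$-flat, and draw a batch from a faithful sampler with $k'=\lceil\alpha k\rceil$ neighbors. Keep each $j\in S_\ell(i)$ independently with probability $ka_{ij}\Delta/k'\le1$. Given $i_\ell=i$, each neighbor $j$ is kept with probability $ka_{ij}$. For any fixed vectors $v_j$, the estimate $\hat v=\frac1k\sum_{j\text{ kept}}v_j$ has mean $\bar v=\sum_ja_{ij}v_j$, and*
$$\mathbb E\|\hat v-\bar v\|^2\le\frac1k\sum_ja_{ij}\|v_j\|^2 .$$

*Proof.* Each neighbor enters the pool with probability $k'/\Delta$, which gives the inclusion probability and the mean. Two distinct neighbors are both kept with probability $\theta k^2a_{ij}a_{ij'}$, where $\theta=\frac{(k'-1)\Delta}{k'(\Delta-1)}\in[0,1]$. Therefore
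$$\mathbb E\|\hat v\|^2=\frac1k\sum_ja_{ij}\|v_j\|^2+\theta\Big(\|\bar v\|^2-\sum_ja_{ij}^2\|v_j\|^2\Big).$$
Subtracting $\|\bar v\|^2$ gives the bound. ∎

By Theorem A.2, these batches can be closed whenever $\alpha k\le\sqrt\Delta$. In general $k'\le\frac32\alpha k$, so for $q=2$ the overhead is at most $2\max\{1,18\alpha^2k^2/\Delta\}^L$.

We finish by showing that the dependence on $\alpha$ is necessary. The bound is stated for average degree, so it also covers samples of varying size. Its proof applies the Lovász local lemma to connected sets, an idea we take from Bilu and Linial (2006).

**Theorem A.10.** *Let $H$ be as in Proposition A.8, and put $\tau=\ln(100\Delta)$. There are $\alpha$-flat scores with the following property. Suppose $\emptyset\ne Q\subseteq V$ and $|V|\le\lambda n/(2\Delta)$, and the nodes of $Q$ give positive score to at least $k$ neighbors in $V$ on average. Then*
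$$\frac{|V|}{|Q|}\ge\min\Big\{\frac k{4\tau},\ \Big(\frac{\alpha k}{16\lambda}\Big)^2\Big\}.$$

*Proof.* If $k\le4\tau$, the claim follows from $Q\subseteq V$. If $\alpha<2$, it follows from Proposition A.8(a) with uniform scores. So assume $\alpha\ge2$ and $\Delta/\alpha\ge k>4\tau$.

Mark each adjacent ordered pair independently with probability $2/\alpha$, and let $e'(Q,V)$ count the marked pairs in $Q\times V$. Define a bad event $E_U$ for each connected node set $U$:

- For $U=\{i\}$, fewer than $\Delta/\alpha$ pairs starting at $i$ are marked.
- For $|U|\ge2$, some $Q\subseteq U$ has $e'(Q,U)>\frac4\alpha e(Q,U)+\tau|U|$.

By Chernoff's bound, an event of the first kind has probability at most $e^{-\Delta/(4\alpha)}\le e^{-\tau}$. Any binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, and hence $\Pr[X\ge2\mathbb EX+x]\le e^{-x}$. In both cases, then,
$$\Pr[E_U]\le2^{|U|}e^{-\tau|U|}=(50\Delta)^{-|U|}.$$

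The event $E_U$ depends only on pairs starting in $U$. It is thus independent of the collection of events indexed by sets disjoint from $U$. Each node lies in at most $(e\Delta)^u$ connected sets of size $u$. With $x_U=(8e\Delta)^{-|U|}$, we have $\sum_{U\ni i}x_U\le1/7$ for each $i$, and so
$$x_U\prod_{U'\cap U\ne\emptyset}(1-x_{U'})\ge\Big(\frac{6/7}{8e\Delta}\Big)^{|U|}\ge\Pr[E_U].$$
By the local lemma, some marking avoids every bad event. Let each node's scores be uniform on its marked pairs. These scores are $\alpha$-flat.

Sum the resulting bounds on $e'$ over the connected components of $H[V]$, noting that single-node components contribute no pairs. Together with Proposition A.8(a), this gives
$$k|Q|\le e'(Q,V)\le\frac4\alpha e(Q,V)+\tau|V|\le\frac{8\lambda}\alpha\sqrt{|Q||V|}+\tau|V| .$$
One of the last two terms is at least $k|Q|/2$, and either case implies the claim. ∎
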